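# THE PRICE OF FREEZING A ROTARY SPECTRUM ON A GRID: CORNERS, SLOW BEATS, AND ONE PLANE PER AXIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a sequence, a frozen rotary spectrum needs $m+1$ rotation blocks to match, within a constant factor, the query–key norm of an $m$-block spectrum redesigned for each retrieval task. We ask what the same guarantee costs when positions form a grid. For images the answer is exactly $2m+2$ blocks, for every $m$. In dimension $d$ it is exactly $d(m+1)$ once $m\ge2^{d+1}-1$, and for three-dimensional grids once $m\ge5$. An axial spectrum attains these counts, so mixing the axes saves no block. The lower bounds use only corner addresses and require no arithmetic assumption on the spectrum. A score can exploit a slope at a corner only if the frequencies have a slow beat at the current resolution, and the beats needed at later resolutions force collisions at earlier ones. We also determine the value of adaptation on square images. For $m\ge2$, each resolution-dependent frequency saves exactly one block, down to a minimum of $2m$.

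## 1 INTRODUCTION

Rotary position embeddings (Su et al., 2021) extend to images and video by giving each rotation block a frequency vector. In an axial spectrum each vector points along a coordinate axis, while a mixed spectrum allows any direction (Heo et al., 2024). Anonymous (2027) measured the cost of reusing a one-dimensional spectrum. Against an oracle that redesigns $m$ blocks for every length and address, a frozen spectrum needs exactly $m+1$. We ask: *how many blocks does reuse cost on a grid, and can mixed frequencies reduce that number?*

Repeating the one-dimensional construction on each axis uses $d(m+1)$ blocks. There are two reasons to hope for fewer. A mixed block sees all axes at once. Also, the oracle's cheapest tasks are corners, where a score can separate the target by a linear slope instead of a quadratic peak.

**The price on a grid.** We prove that $d(m+1)$ is nevertheless the minimum, for every $m$ when $d\le2$ and for all sufficiently large $m$ in every dimension. The one-dimensional proof does not extend to this setting. It deduces from the interior tasks that the spectrum is badly approximable, and that deduction fails once the frozen spectrum has more blocks than the oracle. We must therefore handle every frequency matrix, including those with near-resonances at all scales. Our argument also strengthens the theorem for sequences: endpoint tasks alone force the extra block.

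**Blocks versus adaptive frequencies.** For $d,m\ge2$, any single cube can be served competitively at all addresses with only $dm$ blocks. Thus no single resolution explains the lower bound. For square images we obtain the complete trade-off between the number of blocks and the number that may depend on resolution.

Section 2 defines the task, Section 3 treats frozen spectra, and Section 4 treats adaptation. The appendices contain complete proofs.

## 2 THE GRID TASK AND ITS RESOURCE CONTRACT

**The retrieval interface.** We use the supplied-address, position-only channel of Anonymous (2027), with vector positions. Keys occupy a grid $G=\prod_{i=1}^d\{0,\dots,n_i-1\}$ whose longest side is $n=\max_i n_i\ge2$. An address $r\in G$ has competitor set $\mathcal C_{G,r}=(G-r)\setminus\{0\}$.

**Notation and cost.** A $k$-block spectrum is a matrix $\Theta\in\mathbb R^{k\times d}$ with rows $\theta_j$. A score and its amplitude are

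$$s(t)=\sum_{j=1}^k\big[a_j\cos(2\pi\theta_j\cdot t)+b_j\sin(2\pi\theta_j\cdot t)\big],\qquad A(s)=\sum_j\sqrt{a_j^2+b_j^2}.$$

Every query–key realization has scaled norm at least $A(s)$. One uniform key realizes any score at cost $(k\sum_j(a_j^2+b_j^2))^{1/2}\le\sqrt k\,A(s)$. Our block counts therefore also hold for query–key norm with a common key.

We write $|\cdot|$ for Euclidean norm and $\|\cdot\|$ for distance to the nearest integer. Constants never depend on grid size, address, or reliability.

**Reliability and competitiveness.** A score succeeds at log-reliability $h\ge\log3$ if

$$Z_{\mathcal C}(s)=\sum_{t\in\mathcal C}e^{s(t)-s(0)}\le e^{-h}.$$

Let $A_\Theta(\mathcal C,h)$ be the infimum of successful amplitudes. The oracle cost $A_{\mathrm{or},m}(\mathcal C,h)$ is its infimum over $\Theta\in\mathbb R^{m\times d}$. A spectrum is *$m$-competitive* if, for some finite $C$,

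$$A_\Theta(\mathcal C_{G,r},h)\le C\,A_{\mathrm{or},m}(\mathcal C_{G,r},h)\qquad\text{for all }G,\ r,\ h.\tag{1}$$

Let $k_*(m,d)$ be the least number of blocks in such a spectrum.

**Margins and corners.** Let $M_\Theta(\mathcal C)$ be the infimum of amplitudes for which the gap $s(0)-s(t)$ is at least one throughout $\mathcal C$. Scaling a score shows that

$$hM_\Theta(\mathcal C)\le A_\Theta(\mathcal C,h)\le(h+\log|\mathcal C|)\,M_\Theta(\mathcal C).\tag{2}$$

For real $L\ge1$ and $\sigma\in\{\pm1\}^d$, the corner tasks of a cube and their worst margin cost are

$$K_\sigma(L)=\{t\in\mathbb Z^d\setminus\{0\}:0\le\sigma_it_i\le L\ \text{for all } i\},\qquad M_\Theta(L)=\max_\sigma M_\Theta(K_\sigma(L)).$$

## 3 THE EXACT COST OF A SPECTRUM FROZEN ACROSS GRIDS

Define

$$I(y)=\frac{-\log(1-y)}{2(1-y)},\qquad D(m,d)=\max_{0\le y\le1/2}\big[2^dy-(m+1)I(y)\big].$$

**Theorem 1 (One extra plane per axis).** *For all $m,d\ge1$,*

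$$d(m+1)-D(m,d)\le k_*(m,d)\le d(m+1).\tag{3}$$

*In particular, $k_*(m,d)=d(m+1)$ in each of the following cases:*

1. *$d\le2$ and $m\ge1$;*
2. *$d=3$ and $m\ge5$;*
3. *$d$ is arbitrary and $m\ge2^{d+1}-1$.*

*The upper bound is attained by an axial spectrum. The lower bound holds even if (1) is required only at corners of cubes.*

### 3.1 The corner advantage that reuse must match

For an address in a cube, put $\varrho=\max_i\min\{r_i,n-1-r_i\}$. This is its maximum-norm distance to the nearest corner.

**Proposition 2 (Oracle benchmarks).** *For fixed $m,d\ge1$,*

$$A_{\mathrm{or},m}(\mathcal C_{G,r},h)\ge c\,n^{2/(m+1)}h,\qquad A_{\mathrm{or},m}(K_\sigma(L),h)\le C\,L^{2/(m+1)}(h+\log L).\tag{4}$$

*If $G$ is a cube and $d\ge2$, then also*

$$A_{\mathrm{or},m}(\mathcal C_{G,r},h)\ge c\,\big((\varrho+1)n\big)^{2/(m+1)}h.\tag{5}$$

The corner exponent does not depend on $d$. The functional $t\mapsto\sigma\cdot t$ is positive on $K_\sigma(L)$, so the oracle can spend all its blocks on that one coordinate. A reusable spectrum must serve every $\sigma$. Combining (1), (2), and (4), and letting $h\to\infty$ at each $L$, shows that competitiveness at corners requires

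$$M_\Theta(L)=O\big(L^{2/(m+1)}\big).\tag{6}$$

### 3.2 Why slow beats cannot help at every resolution

The main step limits how slowly $M_\Theta(L)$ can grow.

**Theorem 3 (Corner cost of an arbitrary frozen spectrum).** *Let $\Theta\in\mathbb R^{k\times d}$ and $0<\beta<d/k$. If $M_\Theta(L)=O(L^{2\beta})$, then some $y\in(0,1/2]$ satisfies*

$$d-k\beta\le2^d\beta y-I(y).\tag{7}$$

*Consequently, for $k\ge d\,2^{d+1}$,*

$$\min_{\Theta\in\mathbb R^{k\times d}}\ \limsup_{L\to\infty}\frac{\log M_\Theta(L)}{\log L}=\frac{2d}{k}.\tag{8}$$

Plain cosine scores attain the exponent in (8). In that range, sine terms cannot improve the exponent at the worst corner, however the frozen frequencies are chosen.

**Slopes require beats.** A *beat* is a pair $(\eta,p)\in\mathbb R^d\times\mathbb Z^k$ with $\eta+\Theta^{\mathsf T}p\in\mathbb Z^d$. It records an integer combination of the frequencies, and it is slow at resolution $L$ when $|\eta|=O(1/L)$. Lemma 7 bounds the linear part of any successful corner score, at nearly colliding positions, by the largest value of $L|\eta|/|p|^2$ over slow beats, up to a logarithm. An exponent below $2d/k$ therefore requires a beat with small coefficients, neither too fast nor too slow, at every large resolution.

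**Beats create collisions.** In a frozen spectrum, beats needed at later resolutions are already present at resolution $L$. Lemma 8 shows that their integer combinations give polynomially many slow beats. By Poisson summation, their number multiplies the guaranteed number of positions whose phases nearly coincide with the target's. The two terms on the right of (7) are the exponents of the gain from slopes and the loss from these collisions.

### 3.3 An explicit reusable spectrum

For $l\ge1$, the classical vector $\xi^{(l)}=(2^{b/(l+1)})_{b=1}^l$ is badly approximable (see Dick et al., 2025). That is, for some $\kappa=\kappa_l>0$,

$$\max_b\|q\xi^{(l)}_b\|\ge\kappa|q|^{-1/l}\qquad\text{for every integer }q\ne0.\tag{9}$$

Give each axis its own copy of $\xi^{(m+1)}$. A sum of target-aligned cosines then succeeds at every address with amplitude $O(n^{2/(m+1)}h)$, as Appendix B shows. The first bound in (4) makes this spectrum $m$-competitive.

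## 4 TRADING BLOCKS FOR ADAPTIVE FREQUENCIES

Now restrict (1) to cubes, and let at most $\nu$ designated rows of $\Theta$ depend on the side length $n$. The other rows stay frozen. No row may depend on the address or on $h$.

**Theorem 4 (One block saved per adaptive frequency).** *Let $m\ge2$. On square images, the least number of blocks that permits $m$-competitiveness with at most $\nu$ adaptive rows is exactly*

$$2m+2-\min\{\nu,2\}.$$

*On cubes of any dimension $d\ge2$, $d(m+1)-\nu$ blocks suffice for $0\le\nu\le d$.*

On each adaptive axis, the construction replaces $\xi^{(m+1)}$ by $\xi^{(m-1)}$ and one clock of frequency $1/[4(n-1)]$. The cost rises as the address moves away from a corner, but (5) shows that the oracle's cost rises at least as fast.

For necessity, packing excludes fewer than $2m$ blocks. At exactly $2m$, the two corner types need linearly independent slopes of constant size. A single adaptive row can supply only one such direction (Appendix D).

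## 5 RELATED WORK AND SCOPE OF COMPARISON

**Reliable rotary retrieval.** The closest work is Anonymous (2027), which introduced the contract and proved $k_*(m,1)=m+1$ using both interior and boundary tasks. We adapt its phase-cell packing, shell summation, and sine and cosine clocks, and we use the same algebraic frequencies. Lemmas 7 and 8 replace its bad-approximability argument. That paper leaves open the minimum total dimension under adaptation. Theorem 4 answers the counterpart for square images with exactly installed frequencies. Jerad et al. (2026) certify fixed-offset attention over bounded lengths, and Du et al. (2026) derive almost periods of rotary scores by pigeonholing.

**Multidimensional spectra.** Heo et al. (2024) compare axial and learned mixed frequencies in vision transformers. Liu et al. (2025) study the algebraic conditions on multidimensional rotary encodings. Li et al. (2026) optimize the ratio between spatial scales under a coverage cost. We instead minimize the block count needed for an amplitude guarantee, over all real frequency matrices.

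**Diophantine tools.** Champagne & Roy (2022) obtain sharp Dirichlet-type theorems under angular constraints on the integer vector. Our constraint also involves a score gradient that may change with scale. Lemma 7 combines Håstad's (1988) transference theorem with a telescoping argument of the kind used by Hyers (1941). Lemma 8 is in the spirit of Jarník-type inequalities, in which good approximations at every scale force further approximations (Marnat & Moshchevitin, 2020). The version we need counts them.

## 6 DISCUSSION AND LIMITATIONS

The price of reuse on a grid is multiplicative. For square images and $m\ge2$, sharing one spectrum across addresses raises the count from $m$ to $2m$. Freezing it across resolutions adds two more blocks.

We do not determine $k_*(m,3)$ for $m\le4$, or the finitely many cases with $D(m,d)\ge1$ in each higher dimension. There (3) leaves a gap of less than $2^{d-1}$ blocks. We also do not claim that the adaptive construction is minimal for $d\ge3$.

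The resolution at which a smaller spectrum fails may depend on that spectrum. All results concern position-only retrieval of a single key in exact arithmetic. They are compatible with advantages of mixed frequencies on other tasks.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been checked by a proof assistant or an independent reader.

## REFERENCES

Anonymous. The Price of Reliable Rotary Retrieval: Task Geometry, Shared Spectra, and Minimal Adaptation. Submitted to ICLR, 2027.

J. Champagne and D. Roy. Diophantine Approximation with Constraints. arXiv:2210.10504, 2022.

J. Dick, T. Goda, G. Larcher, F. Pillichshammer, and K. Suzuki. On the Quasi-uniformity Properties of Quasi-Monte Carlo Point Sets and Sequences – Part I. arXiv:2502.06202, 2025.

G. Du, L. Huang, S. Wang, S. Li, and K. Lyu. WavePrune: One Period Is Often Enough for RoPE. arXiv:2610.06963, 2026.

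J. Håstad. Dual Vectors and Lower Bounds for the Nearest Lattice Point Problem. *Combinatorica*, 8:75–81, 1988.

B. Heo, S. Park, D. Han, and S. Yun. Rotary Position Embedding for Vision Transformer. arXiv:2403.13298, 2024.

D. H. Hyers. On the Stability of the Linear Functional Equation. *Proceedings of the National Academy of Sciences*, 27:222–224, 1941.

S. Jerad, A. Svete, J. Li, and R. Cotterell. Disentangling the Expressivity of RoPE. arXiv:2608.11909, 2026.

B. Li et al. nD-RoPE: A Generalized RoPE for n-Dimensional Position Embedding. arXiv:2606.12146, 2026.

H. Liu et al. Rethinking RoPE: A Mathematical Blueprint for N-dimensional Positional Embedding. arXiv:2504.06308, 2025.

A. Marnat and N. Moshchevitin. An Optimal Bound for the Ratio between Ordinary and Uniform Exponents of Diophantine Approximation. *Mathematika*, 66:818–854, 2020.

W. M. Schmidt. Badly Approximable Systems of Linear Forms. *Journal of Number Theory*, 1:139–154, 1969.

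J. Su et al. RoFormer: Enhanced Transformer with Rotary Position Embedding. arXiv:2104.09864, 2021.

## A ELEMENTARY REDUCTIONS

### A.1 The phase lattice and linearization

Associate with $\Theta$ the determinant-one lattice

$$\Lambda=\{(t,v):t\in\mathbb Z^d,\ v\in\Theta t+\mathbb Z^k\}.$$

Its dual $\Lambda^*$ is exactly the set of beats $(\eta,p)$.

Suppose $\mathcal C$ is nonempty and $M_\Theta(\mathcal C)<A$. Choose a score of amplitude at most $A$ with gaps at least one on $\mathcal C$. Taylor's theorem in each block gives, for every $(t,v)\in\Lambda$,

$$s(0)-s(t)\le-2\pi b\cdot v+2\pi^2A|v|^2.$$

Set $g=-b/(\pi A)$ and $\delta=1/(2\pi\sqrt A)$. Then $|g|\le1$. Also $\delta<1/4$, because a unit gap forces $A\ge1/2$. We obtain

$$g\cdot v+|v|^2\ge2\delta^2\qquad\text{for all }(t,v)\in\Lambda\text{ with }t\in\mathcal C.\tag{10}$$

In particular,

$$|g\cdot v|\ge\delta^2\qquad\text{whenever }(t,v)\in\Lambda,\quad t\in\mathcal C\cup(-\mathcal C),\quad |v|\le\delta.\tag{11}$$

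### A.2 Packing and the oracle lower bounds

**Lemma 5 (Packing with several slopes).** *Let $\mathcal C_1,\dots,\mathcal C_J$ be nonempty, with $M_\Theta(\mathcal C_i)<A$ for each $i$. If every nonzero difference of a finite set $X\subset\mathbb Z^d$ lies in some $\pm\mathcal C_i$, then $|X|\le C_{k,J}A^{(k+J)/2}$.*

*Proof.* Take $g_1,\dots,g_J$ and $\delta$ as above. For $x\in X$, let $v_x\in[0,1)^k$ represent $\Theta x$ modulo $\mathbb Z^k$. Partition $[0,1)^k$ into $O(\delta^{-k})$ cells of diameter at most $\delta$.

Within one cell, each $g_i\cdot v_x$ ranges over an interval of length at most $\delta$. By (11), the vectors $(g_i\cdot v_x)_{i\le J}$ for that cell are $\delta^2$-separated in maximum norm. Each cell therefore accounts for at most $(1+1/\delta)^J$ elements of $X$. □

For the lower bound in (4), let $X$ consist of $1+\lceil(n-1)/2\rceil$ consecutive points along a longest axis. Each nonzero difference, or its negative, points to the longer side of the address and is a competitor. Lemma 5 with $k=m$ and $J=1$, followed by (2), gives the bound.

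For (5), assume that $\varrho$ is attained on the first axis, and take

$$X=\{0,\dots,\varrho\}\times\{0,\dots,\lceil(n-1)/2\rceil\}\times\{0\}^{d-2}.$$

Choose the sign of a nonzero difference so that its second coordinate points to the longer side. Its first coordinate is admissible with either sign. The same argument applies with $|X|\ge(\varrho+1)n/2$.

## B CONSTRUCTIONS

### B.1 One axis

**Lemma 6 (Frozen and clocked axes).** *Fix $m\ge1$ and $0<\varepsilon<1$. For integers $0\le\varrho\le L$ with $L\ge1$, consider the competitors $\{-\varrho,\dots,L\}\setminus\{0\}$.*

*(a) The spectrum $\xi^{(m+1)}$ achieves leakage at most $\varepsilon$ with amplitude $O(L^{2/(m+1)})$.*

*(b) If $m\ge2$, the spectrum $(\xi^{(m-1)},1/(4L))$ does so with amplitude $O(((\varrho+1)L)^{2/(m+1)})$.*

*Proof.* For $l\ge1$ and real $T\ge1$, define the gap function

$$f_T(q)=\kappa^{-2}T^{2/l}\sum_{b=1}^l\big(1-\cos2\pi\xi^{(l)}_bq\big).$$

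Let $q$ range over the integers in an interval of length $T$. By (9), the representatives of $q\xi^{(l)}$ in $[-1/2,1/2)^l$ are separated by $\Delta=\kappa T^{-1/l}$. A volume comparison puts at most $(2i+3)^l$ of them in the shell $i\Delta\le|v|<(i+1)\Delta$.

On that shell $f_T\ge8i^2$, since $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$. The shell $i=0$ contains no $q$ with $1\le|q|\le T$. Hence, for all $B\ge1$ and $x\in\mathbb R$,

$$\sum_{x\le q\le x+T}e^{-Bf_T(q)}\le C_l,\qquad\sum_{1\le|q|\le T}e^{-Bf_T(q)}\le C_le^{-B}.\tag{12}$$

Part (a) follows by taking $l=m+1$, $T=L$, and a large constant $B$.

For (b), take $l=m-1$. First suppose $\varrho\le L^{(m-1)/m}$. Set $T=\max\{\varrho,L^{(m-1)/(m+1)}\}$ and use the gap

$$Bf_T(q)+B'\frac LT\sin\frac{\pi q}{2L}.$$

The second term is at least $B'q/T$ on $[0,L]$ and at least $-2B'$ on $[-\varrho,0]$. By (12), leakage is at most

$$C_le^{2B'-B}+C_l\sum_{i\ge1}e^{-B'i}.$$

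Choose the constant $B'$, and then $B$, to make this at most $\varepsilon$. The amplitude is $O(T^{2/(m-1)}+L/T)=O(\varrho^{2/(m-1)}+L^{2/(m+1)})$. Since $\varrho^2\le L^{m-1}$, we have $\varrho^{2/(m-1)}\le(\varrho L)^{2/(m+1)}$, as required.

If $\varrho>L^{(m-1)/m}$, set $T=L^{(m-1)/m}$ and use

$$Bf_T(q)+B'\frac{L^2}{T^2}\Big(1-\cos\frac{\pi q}{2L}\Big).$$

The second term is at least $B'q^2/(2T^2)$ on $[-L,L]$. Leakage is at most $C_le^{-B}+2C_l\sum_{i\ge1}e^{-B'i^2/2}$, which is at most $\varepsilon$ for large constants. The amplitude is $O(L^{2/m})$. This suffices because $\varrho L\ge L^{(2m-1)/m}\ge L^{(m+1)/m}$. □

### B.2 The corner oracle

Let $L'=\lceil dL\rceil$. For $m\ge2$, apply Lemma 6(b) with length $L'$, $\varrho=0$, and $\varepsilon=1/3$. This gives an $m$-block score $s_1$ with gaps at least one on $\{1,\dots,L'\}$ and amplitude $O(L^{2/(m+1)})$. For $m=1$, use $s_1(q)=-L'\sin(\pi q/(2L'))$.

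The score $t\mapsto s_1(\sigma\cdot t)$ has $m$ blocks and gaps at least one on $K_\sigma(L)$. Equation (2) now completes the proof of Proposition 2.

### B.3 The upper bounds in Theorems 1 and 4

Apply Lemma 6 on each axis with $L=n-1$ and $\varepsilon=1/(4d)$, reflecting the axis if necessary so that its shorter side is negative. Use part (a) on frozen axes and part (b) on adaptive axes, and add the scores.

The softmax denominator factors over the axes, so

$$Z\le(1+1/(4d))^d-1\le e^{1/4}-1<1/3.$$

For $\lambda\ge1$ we have $Z(\lambda s)\le Z(s)^\lambda$. Multiplying the score by $h/\log3$ therefore gives leakage at most $e^{-h}$.

With all axes frozen, the amplitude is $O(n^{2/(m+1)}h)$, which is competitive by (4). On a cube with $\nu$ adaptive axes, it is $O(((\varrho+1)n)^{2/(m+1)}h)$, which is competitive by (5). The block count is $d(m+1)-\nu$.

## C FROZEN SPECTRA: SLOPES, BEATS, AND MINIMUM DIMENSION

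### C.1 Slopes are controlled by slow beats

We use the following theorem of Håstad (1988). For a full-rank lattice $\mathcal L\subset\mathbb R^{k+d}$, any point $z$, and $c_*=6(k+d)^2+1$,

$$\operatorname{dist}(z,\mathcal L)\le c_*\sup_{w\in\mathcal L^*\setminus\{0\}}\frac{\|w\cdot z\|}{|w|}.\tag{13}$$

With $\sup\varnothing=0$, define

$$\Gamma(L)=\sup\Big\{\frac{L|\eta|}{|p|^2}:(\eta,p)\in\Lambda^*,\ p\ne0,\ L|\eta|\le10c_*\Big\}.$$

**Lemma 7 (Slope bound).** *Let $L>10c_*$, and let $\gamma>0$ satisfy $\gamma\ge\Gamma(L)$. Suppose $|g|\le1$ and $g\cdot v+|v|^2\ge0$ for all $(t,v)\in\Lambda$ with $t\in K_\sigma(L)$. Then every $(t,v)\in\Lambda$ with $|t|_\infty\le L/4$ satisfies*

$$|g\cdot v|\le C_{k,d}\,\gamma\log(2+1/\gamma)+2|v|^2.$$

*Proof.* **Step 1: small phases near prescribed positions.** We claim that if $Q\ge1$ and $\tau\in\mathbb R^d$ has $|\tau|\le QL$, then some $(t,v)\in\Lambda$ satisfies

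$$|t-\tau|\le L/20,\qquad|v|\le\rho:=c_*\sqrt{Q\gamma}.\tag{14}$$

Apply (13) to the point $(\tau,0)$ after the change of coordinates $(t,v)\mapsto(20t/L,v/\rho)$. In the new coordinates, a nonzero beat has length at least $\max\{L|\eta|/20,\rho|p|\}$. It suffices to show that this maximum is at least $c_*\|\eta\cdot\tau\|$.

If $L|\eta|>10c_*$, this follows from $\|\eta\cdot\tau\|\le1/2$. Otherwise $|\eta|<1$. This forces $p\ne0$, since $p=0$ would make $\eta$ integral and hence zero. Then $|\eta\cdot\tau|\le Q\gamma|p|^2$, so

$$\|\eta\cdot\tau\|\le\min\{1,Q\gamma|p|^2\}\le\sqrt{Q\gamma}\,|p|=\rho|p|/c_*.$$

This proves the claim.

Take $\tau=L\sigma/2$, the center of the corner. Applying (14) to $4^i\tau$ with $Q=4^id$ gives $(t_i,v_i)\in\Lambda$ such that

$$|t_i-4^i\tau|\le L/20,\qquad|v_i|\le c_*2^i\sqrt{d\gamma}\qquad(i\ge0).\tag{15}$$

**Step 2: reduction to one point.** If $(t,v)\in\Lambda$ and $|t|_\infty\le L/4$, then both $t_0+t$ and $t_0-t$ lie in $K_\sigma(L)$. The hypothesis at these two points gives

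$$|g\cdot v|\le|g\cdot v_0|+2|v_0|^2+2|v|^2.\tag{16}$$

**Step 3: telescoping.** Put $w_i=4v_i-v_{i+1}$. By (15), $|4t_i-t_{i+1}|\le L/4$ and $|w_i|^2=O(4^i\gamma)$. Applying (16) to the lattice point $(4t_i-t_{i+1},w_i)$ yields

$$|g\cdot w_i|\le|g\cdot v_0|+O(4^i\gamma).$$

Let $P\ge0$ be the least integer with $2^{-P}\le\sqrt\gamma$. We have

$$v_0=\sum_{i=0}^{P-1}4^{-i-1}w_i+4^{-P}v_P,\qquad|4^{-P}v_P|=O(\gamma).$$

Since $|g|\le1$ and $\sum_{i\ge0}4^{-i-1}=1/3$, it follows that

$$|g\cdot v_0|\le\tfrac13|g\cdot v_0|+O((P+1)\gamma).$$

Thus $|g\cdot v_0|=O(\gamma\log(2+1/\gamma))$. Substitute this into (16). □

### C.2 Beats for later resolutions accumulate

For fixed $\beta>0$, count slow beats, including zero, by

$$N(L)=\#\{(\eta,p)\in\Lambda^*:|\eta|\le1/L,\ |p|\le L^\beta\}.$$

All limits in this appendix run over real $L\to\infty$.

**Lemma 8 (Accumulation).** *Let $\beta/2\le\lambda<\beta$. Then*

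$$\liminf\frac{\log\Gamma(L)}{\log L}>-2\lambda\quad\Longrightarrow\quad\liminf\frac{\log N(L)}{\log L}\ge\frac{\beta}{2\lambda}\log\frac\beta\lambda.$$

*Proof.* Choose $0<\lambda'<\lambda$ such that $\Gamma(L)>L^{-2\lambda'}$ for all large $L$. Fix $\zeta>0$ with $\zeta+\lambda'(1+2\zeta)\le\lambda$.

For large $x$, take a beat witnessing this inequality at $L=e^{(1+2\zeta)x}$. It has $\eta\ne0$ and $p\ne0$, so write $|\eta|=e^{-x-u}$ and $|p|=e^H$. The definition of $\Gamma$ gives

$$e^{2\zeta x-u}\le10c_*,\qquad 2\zeta x-u-2H>-2\lambda'(1+2\zeta)x.$$

Hence, for every sufficiently large $x$, there is such a beat with

$$u\ge\zeta x,\qquad H\ge0,\qquad u+2H\le2\lambda x.\tag{17}$$

Now fix a large $L$ and set $x_0=\log L$. Given $x_{i-1}$, choose a beat $(\eta_i,p_i)$ with parameters $u_i,H_i$ as in (17), and put $x_i=x_{i-1}+u_i$. Thus $|\eta_i|=e^{-x_i}$. Stop at the first $R$ with $x_R>(\beta/\lambda)x_0$. Since $(1+\zeta)^{R-1}\le\beta/\lambda\le2$, the number $R$ is bounded independently of $L$.

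For $1\le i\le R$, set $\omega_i=\beta x_0/(2\lambda x_{i-1})$. Then $1/2\le\omega_i\le1$, and (17) gives

$$H_i+\omega_iu_i\le\omega_i(2H_i+u_i)\le\beta x_0.$$

Consider all combinations $\sum_ic_i(\eta_i,p_i)$ with integer coefficients $0\le c_i\le e^{\omega_iu_i}/(2R)$. Their summands satisfy

$$c_i|p_i|\le\frac{L^\beta}{2R},\qquad c_i|\eta_i|\le\frac{e^{-x_{i-1}}}{2R}.$$

Every combination is therefore counted by $N(L)$.

The combinations are distinct. If two coefficient vectors first differ at index $i$, that index changes the $\eta$-component by a vector of length at least $e^{-x_i}$. All later indices together change it by at most $e^{-x_i}/2$.

An interval $[0,Y]$ contains more than $Y$ integers. Using $u_i/x_{i-1}\ge\log(x_i/x_{i-1})$, we conclude that

$$\log N(L)\ge\sum_{i=1}^R\omega_iu_i-R\log(2R)\ge\frac{\beta x_0}{2\lambda}\log\frac{x_R}{x_0}-O(1).$$

Since $x_R/x_0>\beta/\lambda$, the lemma follows. □

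### C.3 Proof of Theorem 3

Choose $C_0\ge1$ with $M_\Theta(L)<C_0L^{2\beta}$ for all $L\ge1$. Put $J=2^{d-1}$. Section A.1 gives a vector $g_\sigma$ for each of the $J$ corners with $\sigma_1=1$. These vectors depend on $L$ and satisfy (10) with the common value $\delta=cL^{-\beta}$, where $0<c<1$ is constant.

We count the near-collisions

$$\mathcal R=\{(t,v)\in\Lambda:|t|_\infty\le L/4,\ |v|\le\delta/2\}.$$

**Lower count.** Define

$$F(t,v)=\prod_{i=1}^d\Big(1-\frac{4|t_i|}L\Big)_+\ \prod_{j=1}^k\Big(1-\frac{2\sqrt k\,|v_j|}\delta\Big)_+.$$

On $\Lambda$, this function is bounded by the indicator of $\mathcal R$. The Fourier transform of $(1-|x|/w)_+$ is $w\,(\sin(\pi wz)/(\pi wz))^2$. It is nonnegative, decays quadratically, and is at least $4w/\pi^2$ when $|wz|\le1/2$.

Thus $\widehat F\ge0$, and $\widehat F\ge c'L^d\delta^k$ at every beat counted by $N(L)$. Poisson summation gives

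$$|\mathcal R|\ge\sum_\Lambda F=\sum_{\Lambda^*}\widehat F\ge c'L^d\delta^kN(L).$$

**Upper count.** A difference $(t,v)$ of distinct points of $\mathcal R$ has $|v|\le\delta<1$, so $t\ne0$. Hence $t\in\pm K_\sigma(L)$ for one of the $J$ corners. By (11), the map $(t,v)\mapsto(g_\sigma\cdot v)_\sigma$ sends distinct points of $\mathcal R$ to points at least $\delta^2$ apart in maximum norm.

Every coordinate of the image has absolute value at most $\delta$. For large $L$, Lemma 7 also bounds it by $C\gamma\log L$, where $\gamma=\max\{\Gamma(L),\delta^2\}$. Comparing the two counts gives

$$L^{d-k\beta}N(L)\le C\min\Big\{\frac1\delta,\ \frac{\gamma\log L}{\delta^2}\Big\}^J.\tag{18}$$

This inequality concerns a single resolution. Its constant depends only on $k,d,\beta,C_0$.

**Comparison across resolutions.** Set

$$\phi=\liminf\frac{\log N(L)}{\log L}\ge0,\qquad y=\frac{d-k\beta+\phi}{2J\beta}>0.$$

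The first term in the minimum in (18) gives $d-k\beta+\phi\le J\beta$, so $y\le1/2$. The second gives

$$\liminf\frac{\log\gamma}{\log L}\ge-2\beta(1-y)>-2\beta.$$

In particular, $\gamma=\Gamma(L)$ for all large $L$.

For each $0<y'<y$, apply Lemma 8 with $\lambda=\beta(1-y')$ to get $\phi\ge I(y')$. Letting $y'\uparrow y$ yields $\phi\ge I(y)$. Therefore

$$d-k\beta=2J\beta y-\phi\le2^d\beta y-I(y),$$

which is (7).

**The exponent in (8).** Let $k\ge d\,2^{d+1}$. A spectrum with limsup below $2d/k$ would satisfy the hypothesis of (7) for some $\beta<d/k\le2^{-d-1}$. Since $I(y)\ge y/2$, the right side of (7) would be negative, a contradiction.

Conversely, for all $k,d$ there are matrices and constants $\kappa>0$ with $\max_j\|\theta_j\cdot t\|\ge\kappa|t|_\infty^{-d/k}$ for every nonzero $t\in\mathbb Z^d$ (Schmidt, 1969). For these matrices, the score $\sum_j\cos(2\pi\theta_j\cdot t)$ has gap at least $8\kappa^2L^{-2d/k}$ on every corner. □

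### C.4 Proof of the lower bound in Theorem 1

Suppose $k<d(m+1)$ blocks are competitive at corners. By (6), Theorem 3 applies with $\beta=1/(m+1)$. Multiplying (7) by $m+1$ gives $d(m+1)-k\le D(m,d)$. Since $D\ge0$, this proves (3).

It remains to verify $D<1$ in the listed cases. The function $D$ is nonincreasing in $m$. The power series of $I$ has nonnegative coefficients and gives

$$2I(y)\ge y+\tfrac32y^2+\tfrac{11}6y^3.$$

- If $m+1\ge2^{d+1}$, then $D(m,d)=0$.
- For $d=1$ and $m=1$, the expression being maximized is at most $y\le1/2$.
- For $d=2$ and $m=1$, it is at most $3y-\frac32y^2-\frac{11}6y^3$. This polynomial increases on $[0,1/2]$ and equals $43/48$ at the right endpoint.
- For $d=3$ and $m=5$, it is at most $5y-\frac92y^2-\frac{11}2y^3$. Using $y^3\ge y/3-2/27$ for $y\ge0$, this is at most $\frac{19}6y-\frac92y^2+\frac{11}{27}\le\frac{625}{648}$.

Block counts are integers, so equality follows in each case. □

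## D MINIMUM DIMENSION UNDER ADAPTATION

Appendix B.3 proves sufficiency in Theorem 4, and Theorem 1 proves necessity for $\nu=0$.

Let $d=2$, and let $\Theta_L$ be a competitive $k$-block family, where $L=n-1$. The derivation of (6) works separately at each $L$, so $M_{\Theta_L}(L)=O(L^{2/(m+1)})$. Apply Lemma 5 to $X=\{0,\dots,L\}^2$ and the two corner types $(1,1)$ and $(1,-1)$. It gives $L^2=O(L^{(k+2)/(m+1)})$. Thus $k\ge2m$ for every $\nu$.

It remains to exclude $k=2m$ with one adaptive row. In that case, the two corners have vectors $g_1,g_2$ satisfying (10) with $\delta=cL^{-1/(m+1)}$. Note that $L^2\delta^{k+2}$ is a positive constant.

**The frozen rows have a dense orbit.** Apply (18) to $\Theta_L$ with $\beta=1/(m+1)$. The first term in the minimum gives $N(L)=O(1)$.

Let $\Theta'$ consist of the $k-1$ frozen rows. If $\Theta'^{\mathsf T}p\in\mathbb Z^2$ for a nonzero integer vector $p$, its multiples would give beats with $\eta=0$ and force $N(L)\to\infty$. No such $p$ exists. By Kronecker's theorem, $\Theta'\mathbb Z^2$ is dense in $(\mathbb R/\mathbb Z)^{k-1}$.

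**The two slopes stay independent.** By (11), the symmetric convex body

$$\{(t,v):|t|_\infty\le L,\ |v|\le\delta,\ |g_1\cdot v|\le\delta^2/2,\ |g_2\cdot v|\le\delta^2/2\}$$

contains no nonzero point of the phase lattice. Minkowski's convex body theorem bounds its volume by $2^{k+2}$.

Let $\omega$ be the smaller singular value of the matrix with rows $g_1,g_2$. The larger is at most $\sqrt2$. In a basis of right singular vectors, the phase section contains a box whose half-widths are constant multiples of

$$\delta^2,\quad\frac{\delta^2}{\max\{\delta,\omega\}},\quad\delta,\ \dots,\ \delta.$$

The body's volume is therefore at least $c'L^2\delta^{k+2}/\max\{\delta,\omega\}$. Since $\delta\to0$, the value $\omega$ is bounded away from zero for large $L$.

**Passing to a limit.** Reduce the adaptive row modulo $\mathbb Z^2$, which leaves the phase lattice unchanged. Along a subsequence, $\Theta_L\to\bar\Theta$ and $g_i\to\bar g_i$, with $\bar g_1,\bar g_2$ linearly independent.

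Let $\mathcal H$ be the closure of $\bar\Theta\mathbb Z^2$ in $(\mathbb R/\mathbb Z)^k$. The nonzero integer points of either closed quadrant have dense image in $\mathcal H$. Indeed, the closure of that image is a closed subsemigroup of a compact group, hence a subgroup, and the quadrant generates $\mathbb Z^2$.

Take limits in (10) at each fixed competitor and each fixed integer shift of its phase. Continuity then gives

$$\bar g_i\cdot v+|v|^2\ge0\qquad\text{whenever }v\bmod\mathbb Z^k\in\mathcal H,\quad i=1,2.$$

The group $\mathcal H$ projects onto $(\mathbb R/\mathbb Z)^{k-1}$, so its preimage in $\mathbb R^k$ contains a linear subspace $U$ of dimension at least $k-1$. Letting $v\to0$ in both directions along each line in $U$ shows that $\bar g_1,\bar g_2\in U^\perp$. This space has dimension at most one, contradicting independence.

Hence one adaptive row requires at least $2m+1$ blocks, which completes the proof of Theorem 4. □
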